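# REWEIGHTING SCORES TO MAKE POLICY OPTIMIZATION LINEAR IN THE FISHER CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy gradient methods with Fisher-non-degenerate policies reach accuracy $\bar\varepsilon$, up to an approximation error, from $\mathcal O(\bar\varepsilon^{-2})$ trajectories. However, the hidden factors are large: a recent bound is cubic in the inverse of the smallest Fisher eigenvalue and quartic in the effective horizon $H$. We introduce Score-Reweighting Ascent (SRA), which learns its direction by running multiplicative weights over state-action pairs. SRA needs $\mathcal O(D\kappa R^2H^3/\bar\varepsilon^2)$ trajectories, plus a term of order $\tilde{\mathcal O}(1/\bar\varepsilon)$. Here $\kappa$ is the Fisher condition number, $R$ bounds the rewards, and $D$ is a KL divergence, at most $\log(|\mathcal S||\mathcal A|)$ in a finite problem. The leading term is linear in $\kappa$ and contains no smoothness constant. When $\kappa\gtrsim DH$, we prove a lower bound that matches it in all five parameters, up to an absolute constant.

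## 1 INTRODUCTION

A policy optimization method pays for every trajectory it samples, which raises the question: *how many trajectories does a near-optimal policy cost?* For a multi-epoch update with an $\alpha$-divergence penalty, Anonymous (2027, Theorem 4.2) prove a bound of order $H^6\bar\varepsilon^{-3}$, where $H=1/(1-\gamma)$. They assume a smooth score bounded by $G$, a Lipschitz Hessian of the log-policy, and a Fisher matrix bounded below by $\mu_F I$. Other methods attain the optimal exponent $\bar\varepsilon^{-2}$ (Fatkhullin et al., 2023; Mondal & Aggarwal, 2024; Cesani et al., 2026).

Two problems remain. First, the other factors are far from the known lower bounds. The upper bound of Cesani et al. (2026) scales as $\mu_F^{-3}H^4$, while their lower bound scales as $H^2$ and does not involve $\mu_F$. Second, the usual bound on the approximation error is imposed at every parameter. Naskar et al. (2026) show that this already places every policy of the class within the error floor, so the resulting guarantees do not certify any learning.

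In this work, we impose that bound only on policies that are almost as good as the initial one or better, and we determine the cost of learning. With $\kappa=G^2/\mu_F$, our contributions are the following.

1. We give an algorithm whose leading term is **linear in $1/\mu_F$** and free of smoothness constants (Theorem 4.1(a)). It uses a reference distribution $q$ on state-action pairs and pays the divergence $D$ of the optimal occupancy measure from $q$.
2. We give a variant that needs no reference distribution (Theorem 4.1(b)). It covers every problem treated by Anonymous (2027, Theorem 4.2), without their Lipschitz Hessian or finite initial KL divergence.
3. We prove that the leading term of Theorem 4.1(a) is optimal jointly in $D$, $\kappa$, $R$, $H$ and $\bar\varepsilon$ when $\kappa\gtrsim DH$, with no logarithmic gap (Theorem 4.2).

Table 1: Numbers of trajectories. Our upper bounds are leading terms at constant confidence. The policy has $d$ parameters, and $B$ and $B_2$ are the Lipschitz constants of the score and of its derivative.

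| Result | Trajectories |
|---|---|
| Anonymous (2027, Theorem 4.2) | $\mathrm{KL}_0\,R^3H^6\bar\varepsilon^{-3}\cdot\mathrm{poly}(G,B,B_2,1/\mu_F)$ |
| Fatkhullin et al. (2023) | $\tilde{\mathcal O}(H^6\bar\varepsilon^{-2})\cdot\mathrm{poly}(R,G,B,1/\mu_F)$ |
| Cesani et al. (2026, Corollary 5.1) | $\tilde{\mathcal O}\big((G/\mu_F)^3R^2H^4\bar\varepsilon^{-2}\big)$ |
| **Theorem 4.1(a)** | $\mathcal O(D\kappa R^2H^3\bar\varepsilon^{-2})$ |
| **Theorem 4.1(b)** | $\mathcal O\big(d(1+B/\mu_F)\,\kappa R^2H^3\bar\varepsilon^{-2}\big)$ |
| Cesani et al. (2026), under gradient domination | $\Omega(R^2H^2\bar\varepsilon^{-2})$ |
| **Theorem 4.2** | $\Omega(D\kappa R^2H^3\bar\varepsilon^{-2})$ |

## 2 BACKGROUND

### 2.1 Reinforcement learning

We work in a discounted MDP with measurable state and action spaces $\mathcal S$ and $\mathcal A$, rewards in $[-R,R]$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. The learner interacts with it through trajectories started from $\rho$. A policy $\pi$ has return $J(\pi)$, advantage $A^\pi$, and normalized discounted occupancy measures $d^\pi$ on states and $\nu^\pi$ on pairs $z=(s,a)$.

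Fix a maximizer $\pi^*$ of $J$, and write $J^*=J(\pi^*)$ and $\nu^*=\nu^{\pi^*}$. The performance difference lemma (Kakade & Langford, 2002) states that $J^*-J(\pi)=H\,\mathbb E_{\nu^*}[A^\pi]$.

The policies $\pi_\theta$, $\theta\in\mathbb R^d$, have score $u_\theta(z)=\nabla_\theta\log\pi_\theta(a|s)$ and Fisher matrix $F(\theta)=\mathbb E_{\nu^{\pi_\theta}}[u_\theta u_\theta^\top]$. We write $J(\theta)=J(\pi_\theta)$ and $\|v\|_F^2=v^\top Fv$. The initial parameter is $\theta_0$, and $\mathrm{KL}_0=\mathbb E_{s\sim d^{\pi^*}}D_{\rm KL}(\pi^*(\cdot|s)\,\|\,\pi_{\theta_0}(\cdot|s))$.

### 2.2 The policy class

**Assumption 1 (Smooth score).** For all $\theta,\theta',z$, we have $\|u_\theta(z)\|\le G$ and $\|u_\theta(z)-u_{\theta'}(z)\|\le B\|\theta-\theta'\|$.

Under Assumption 1, $\nabla J$ is $L$-Lipschitz with $L=2R(BH^2+2G^2H^3)$. This is Lemma 2 of Mondal & Aggarwal (2024), with the rewards rescaled.

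**Assumption 2 (Fisher non-degeneracy).** For all $\theta$, we have $F(\theta)\succeq\mu_FI$ with $\mu_F>0$.

We call $\kappa=G^2/\mu_F$ the Fisher condition number. Taking traces gives $d\le\kappa$.

**Assumption 3 (Local approximation error).** For every $\theta$ with $J(\theta)\ge J(\theta_0)-\bar\varepsilon$,

$$\mathbb E_{\nu^*}\Big[\big(A^{\pi_\theta}-(1-\gamma)\langle F(\theta)^{-1}\nabla J(\theta),u_\theta\rangle\big)^2\Big]\le\epsilon_{\rm bias}.$$

Liu et al. (2020) and Anonymous (2027) require this inequality on all of $\mathbb R^d$. Define the excess gap and the mean score under the optimal policy by

$$x(\theta)=J^*-J(\theta)-H\sqrt{\epsilon_{\rm bias}},\qquad m^*(\theta)=\mathbb E_{\nu^*}[u_\theta].$$

At every $\theta$ covered by Assumption 3, Jensen's inequality and the performance difference lemma give

$$\big\langle F(\theta)^{-1}m^*(\theta),\nabla J(\theta)\big\rangle\ \ge\ x(\theta).\tag{1}$$

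Our upper bounds use Assumption 3 only through (1).

## 3 REVISITING THE NATURAL GRADIENT STEP

### 3.1 Where does the noise enter?

The usual reading of (1) is that the natural gradient $F^{-1}\nabla J$ decreases the KL divergence to $\pi^*$. A sampled natural gradient then pays for its noise in all $d$ directions, through the curvature of that divergence. The resulting factor $B\operatorname{tr}F^{-1}$ can be as large as $BG^2/\mu_F^2$.

We read (1) in the other order: $F^{-1}m^*$ is an ascent direction for $J$. The vector $m^*(\theta)$ is unknown and changes with $\theta$. However, it is a mixture of the known vectors $u_\theta(z)$, and *the mixing weights $\nu^*$ do not depend on $\theta$*.

We can therefore treat each pair $z$ as an expert that recommends the direction $F^{-1}u_\theta(z)$, and compete with one fixed mixture of experts. The noise in the gain of an expert scales with $u_\theta(z)^\top F^{-1}u_\theta(z)\le\kappa$, which involves neither a trace nor $B$.

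### 3.2 Estimates and update rules

**Gradient.** Draw $T$ with $\Pr(T\ge t)=\gamma^{t/2}$, independently run $\pi_\theta$ at times $0,\dots,T$, and set

$$g=\sum_{t=0}^T\gamma^{t/2}r_t\sum_{j=0}^t u_\theta(z_j).\tag{2}$$

**Preconditioner.** Let $u_1,u_2,\dots$ be the scores of independent draws from $\nu^{\pi_\theta}$. Each draw costs one trajectory of expected length $H$. Let $P$ be the average of $M'$ independent copies of

$$Y=G^{-2}\sum_{j=0}^{M-1}\prod_{l=1}^{j}\big(I-G^{-2}u_lu_l^\top\big).\tag{3}$$

**Direction.** Before each gradient estimate $g_i$ is drawn, an online rule proposes a vector $m_i$ with $\|m_i\|\le G$. It then observes $y_i=P^\top g_i$. With $\theta$ the current parameter, the two rules are

$$m_i=\mathbb E_{p_i}[u_\theta],\qquad p_{i+1}(dz)\propto\big(1+\eta\langle u_\theta(z),y_i\rangle\big)\,p_i(dz),\qquad p_1=q,\tag{4a}$$

$$m_{i+1}=\Pi\big(m_i+2\eta G^2y_i/d\big),\qquad m_1=0.\tag{4b}$$

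Here $q$ is a known distribution on $\mathcal S\times\mathcal A$, and $\Pi$ is the Euclidean projection onto the ball of radius $G$. Rule (4a) only evaluates the score at the pairs charged by $q$. It never has to visit them.

## 4 THEORETICAL GUARANTEES

Section 4.1 bounds the number of trajectories that SRA uses, and Section 4.2 gives the lower bound.

### 4.1 Global convergence and sample complexity

**Algorithm.** A *stage* takes a starting point $\theta^{(0)}$, an accuracy $\varepsilon\in(0,2RH]$ and a failure probability $\delta'$. It initializes the online rule once and sets $\hat\Gamma_0=0$. With $n=KN$, it then runs the following rounds for $k=0,\dots,K-1$.

1. At $\theta^{(k)}$, draw a preconditioner $P_k$ and a gradient estimate $\tilde g_k$. Define $\Phi_k(m)=P_km+\lambda\tilde g_k$.
2. For each $i\in I_k=\{kN+1,\dots,(k+1)N\}$ in turn, take $m_i$ from the rule, draw a fresh estimate $g_i$ at $\theta^{(k)}$, and give $y_i=P_k^\top g_i$ to the rule.
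3. Update the parameter and the estimated gain in return:
$$\theta^{(k+1)}=\theta^{(k)}+\frac4n\sum_{i\in I_k}\Phi_k(m_i),\qquad \hat\Gamma_{k+1}=\hat\Gamma_k+\frac4n\sum_{i\in I_k}\langle\Phi_k(m_i),g_i\rangle.$$

Let $\hat k$ maximize $\hat\Gamma_k$ over $0\le k\le K$. The stage returns $\theta^{(\hat k)}$ if $\hat\Gamma_{\hat k}\ge\varepsilon/8$, and $\theta^{(0)}$ otherwise. Its parameters are listed in (6).

SRA first runs one stage from $\theta_0$ with $(\varepsilon,\delta')=(\bar\varepsilon,\delta/2)$. It then runs stages with $(\varepsilon,\delta')=(2^j\bar\varepsilon,2^{-j-2}\delta)$ for $j=\lceil\log_2(RH/\bar\varepsilon)\rceil,\dots,1,0$. Each stage starts at the previous output, and the last output is $\hat\theta$. Neither $J^*$ nor $\epsilon_{\rm bias}$ is an input.

**Analysis.** Within a stage, the return gains as much as it would along $F^{-1}m^*$, minus the regret of the online rule. By (1), this halves the excess gap. The term $\lambda\tilde g_k$ absorbs the fluctuation of the preconditioner. The first stage creates a margin that keeps the coarser stages inside the region of Assumption 3 whenever they need to make progress.

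**Theorem 4.1 (Global convergence and sample complexity).** *Let $0<\bar\varepsilon\le RH$ and $\delta\in(0,1)$, and suppose Assumptions 1–3 hold. Run SRA with either*

*(a) rule (4a) and any $D\ge\max\{1,D_{\rm KL}(\nu^*\|q)\}$, or*

*(b) rule (4b) and $D=d(1+12B/\mu_F)$.*

*Then, with probability at least $1-\delta$,*

$$J^*-J(\hat\theta)\le\frac{\sqrt{\epsilon_{\rm bias}}}{1-\gamma}+\bar\varepsilon.$$

*The trajectories have expected length at most $2H$, and their number is at most*

$$C\,\frac{\big(D+\log(1/\delta)\big)\,\kappa R^2}{(1-\gamma)^3\,\bar\varepsilon^2}+\tilde{\mathcal O}\Big(\frac{\kappa^5L}{G^2\bar\varepsilon}+D\kappa H\Big).\tag{5}$$

*Here $C$ is an absolute constant, and $\tilde{\mathcal O}$ hides only absolute constants and polylogarithmic factors in $\kappa$, $L/(G^2\bar\varepsilon)$ and $1/\delta$. (Proof in Appendix B.)*

In a finite problem, the uniform $q$ gives $D_{\rm KL}(\nu^*\|q)\le\log(|\mathcal S||\mathcal A|)$. More generally, if $q$ draws a state from $q_{\mathcal S}$ and an action from $\pi_{\theta_0}$, the chain rule gives

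$$D_{\rm KL}(\nu^*\|q)=\mathrm{KL}_0+D_{\rm KL}(d^{\pi^*}\|q_{\mathcal S}).$$

A bound on the density ratio $d^{\pi^*}/q_{\mathcal S}$ thus enters only through its logarithm.

Part (a) uses $B$ only through the smoothness of $J$. Taking $\delta=\bar\varepsilon/(2RH)$ gives $J^*-\mathbb E J(\hat\theta)\le H\sqrt{\epsilon_{\rm bias}}+2\bar\varepsilon$, a guarantee in expectation like the earlier ones.

### 4.2 A matching lower bound

We now allow any algorithm that knows the policy class, chooses its actions freely, restarts from $\rho$ whenever it wishes, and outputs a parameter $\hat\theta$.

**Theorem 4.2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\gamma\in[\frac12,1)$, $R>0$, $D\ge1$, $\kappa\ge15000\,DH$ and $0<\bar\varepsilon\le2^{-25}RHD/\kappa$. There are a policy class, a parameter $\theta_0$, a distribution $q$, a number $\epsilon_{\rm bias}$ and a finite family of MDPs such that:*

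*(a) every MDP of the family satisfies Assumptions 1–3, with $G^2/\mu_F\le\kappa$, $B\le G^2$ and $D_{\rm KL}(\nu^*\|q)=\mathrm{KL}_0\le D$;*

*(b) if an algorithm achieves $x(\hat\theta)\le\bar\varepsilon$ with probability at least $3/4$ on every MDP of the family, then on one of them its expected numbers of trajectories and of environment steps are at least*

$$c\,\frac{D\kappa R^2}{(1-\gamma)^3\bar\varepsilon^2}\qquad\text{and}\qquad c\,\frac{D\kappa R^2}{(1-\gamma)^4\bar\varepsilon^2},$$

*respectively. (Proof in Appendix C.)*

In this range of parameters and for small $\bar\varepsilon$, the two theorems determine both minimax complexities up to an absolute constant. The hard policy class has a Lipschitz log-policy Hessian, so that assumption would not help. Theorem 4.2 also shows that Assumption 3, unlike its global version, leaves a problem that requires samples.

## 5 RELATED WORK

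**Sample complexity.** The transferred approximation error is due to Agarwal et al. (2021), and Liu et al. (2020) combined it with Fisher non-degeneracy. The rate $\bar\varepsilon^{-2}$, up to logarithms, has been obtained with Hessian corrections (Fatkhullin et al., 2023), an accelerated natural gradient (Mondal & Aggarwal, 2024) and defensive importance sampling (Cesani et al., 2026). The last result holds under weak gradient domination, which does not provide the mixture structure of Section 3.1. Naskar et al. (2026, Corollary 3.6) prove that the global assumptions make the problem trivial. They also analyze an exploratory method under one-sided conditions similar to (1). That method does not need uniform Fisher non-degeneracy, and its assumptions are not comparable with ours.

**Online learning of directions.** Letting an online learner choose the increments of a nonconvex method is the online-to-non-convex conversion of Cutkosky et al. (2023). Rule (4a) is the Prod algorithm of Cesa-Bianchi et al. (2007), and rule (4b) and its dynamic regret bound are due to Zinkevich (2003). Exponential weights similarly replace a dimension factor by a logarithm in linear bandits (Bubeck et al., 2012). Moving a policy towards a reweighted distribution recalls MPO (Abdolmaleki et al., 2018). Our contribution here is to use the preconditioned scores as experts, which turns (1) into a comparison with one fixed mixture.

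**Estimators and lower bounds.** Estimate (2) combines GPOMDP (Baxter & Bartlett, 2001) with the random horizon of Zhang et al. (2020). Estimate (3) is matrix geometric resampling (Neu & Olkhovskaya, 2020). The proof of Theorem 4.2 embeds in an MDP a hypercube of nearly quadratic problems, of the kind Shamir (2013) uses for derivative-free optimization.

## 6 CONCLUSION

The compatibility assumption supplies an ascent direction that is a fixed mixture of preconditioned scores. Learning this mixture gives a leading term that is linear in the Fisher condition number and free of smoothness constants. For $\kappa\gtrsim DH$, this term is optimal up to an absolute constant.

**Limitations and future work.** SRA differs from the penalized update of Anonymous (2027), and we make no claim that their update attains (5). Rule (4a) integrates against $q$, so in a finite problem its computation is linear in $|\mathcal S||\mathcal A|$. Rule (4b) avoids this cost but has a larger dependence on $1/\mu_F$. The second term of (5) contains $\kappa^5$, so the linear rate applies at high accuracy. The lower bound concerns algorithms that output a member of the policy class, and its instances have an error floor of order $RH$. The range $\kappa\ll DH$ remains open, as does the question of whether $D$ can always be replaced by $\mathrm{KL}_0$.

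## A ESTIMATES AND CONCENTRATION

**Lemma A.1 (Gradient).** *The estimate (2) satisfies $\mathbb Eg=\nabla J(\theta)$, $\|g\|\le4RGH^2$ and $\mathbb E\langle v,g\rangle^2\le2R^2H^3\|v\|_{F(\theta)}^2$ for every $v$. Moreover, $\mathbb E[T+1]\le2H$.*

*Proof.* We have $\mathbb E[T+1]=\sum_t\gamma^{t/2}\le2H$. Also $\sum_t(t+1)\gamma^{t/2}\le4H^2$, which bounds $\|g\|$. Averaging over $T$ gives the policy gradient formula $\mathbb Eg=\sum_t\gamma^t\,\mathbb E[r_t\sum_{j\le t}u_\theta(z_j)]=\nabla J(\theta)$.

The score has mean zero given the state, so $Q_t=\sum_{j\le t}\langle v,u_\theta(z_j)\rangle$ is a martingale. By the Cauchy–Schwarz inequality, $\langle v,g\rangle^2\le2HR^2\sum_{t\le T}\gamma^{t/2}Q_t^2$. Therefore

$$\mathbb E\langle v,g\rangle^2\le2HR^2\sum_t\gamma^t\sum_{j\le t}\mathbb E\langle v,u_\theta(z_j)\rangle^2=2H^2R^2\sum_j\gamma^j\,\mathbb E\langle v,u_\theta(z_j)\rangle^2=2R^2H^3\|v\|_F^2.\qquad\square$$

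**Lemma A.2 (Preconditioner).** *Let $\bar P=\mathbb EP$ and $F=F(\theta)$. Then $\|P\|\le M/G^2$ and $\|F^{-1}-\bar P\|\le e^{-M/\kappa}/\mu_F$. With probability at least $1-2e^{-M'/(8M^2)}$, every $m$ with $\|m\|\le G$ satisfies*

$$\|Pm\|_F\le2\sqrt\kappa,\qquad\|Pm\|\le2\kappa/G.$$

*Proof.* Each factor in (3) has norm at most 1, so $\|Y\|\le M/G^2$. By independence,

$$\bar P=G^{-2}\sum_{j<M}(I-F/G^2)^j=F^{-1}\big(I-(I-F/G^2)^M\big).$$

Since $\mu_FI\preceq F\preceq G^2I$, this gives the bias bound. It also gives $\|\bar Pm\|_F^2\le m^\top F^{-1}m\le\kappa$ and $\|\bar Pm\|\le\kappa/G$.

Independent centered vectors $X_j$ in a Hilbert space with $\|X_j\|\le b$ satisfy $\Pr(\|\sum_{j\le M'}X_j\|\ge t)\le2e^{-t^2/(2M'b^2)}$ (Pinelis, 1994, Theorem 3.5). We apply this to the copies of $Y-\bar P$ in the Hilbert–Schmidt norm. Since $d\le\kappa$, we may take $b=2\sqrt\kappa M/G^2$. Hence $\|P-\bar P\|\le\sqrt\kappa/G^2$ with the stated probability. On this event, $\|(P-\bar P)m\|\le\sqrt\kappa/G$ and $\|(P-\bar P)m\|_F\le\sqrt\kappa$, and the triangle inequality finishes the proof. $\square$

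The next lemma is a standard form of Freedman's inequality.

**Lemma A.3 (Martingale bound).** *Let $(X_i)$ be adapted, let $\mathbb E_i$ be the expectation given the past of $X_i$, and let $t>0$ satisfy $t|X_i|\le1$ for all $i$. With probability at least $1-e^{-\ell}$, for all $k$,*

$$\sum_{i\le k}(\mathbb E_iX_i-X_i)\le t\sum_{i\le k}\mathbb E_iX_i^2+\frac\ell t.$$

*Proof.* Since $e^{-y}\le1-y+y^2$ on $[-1,1]$, we have $\mathbb E_ie^{-tX_i}\le\exp(-t\,\mathbb E_iX_i+t^2\mathbb E_iX_i^2)$. Thus $\exp\sum_{i\le k}\big(t(\mathbb E_iX_i-X_i)-t^2\mathbb E_iX_i^2\big)$ is a nonnegative supermartingale started at 1. By Ville's inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. $\square$

## B PROOF OF THEOREM 4.1

### B.1 Parameters and standing bounds

Let $\sigma^2=\kappa R^2H^3$. A stage with inputs $(\varepsilon,\delta')$ uses

$$\begin{aligned}
&\ell=\log\frac5{\delta'},\qquad\lambda=\frac1{4RG^2H^2},\qquad M=\Big\lceil\kappa\log\frac{256\kappa RH^2}{\varepsilon}\Big\rceil,\qquad Z=4MRH^2,\\
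&K=\Big\lceil\frac{512\,\ell LM^2}{G^2\varepsilon}\Big\rceil,\qquad M'=\Big\lceil8M^2\log\frac{10K}{\delta'}\Big\rceil,\\
&N=\Big\lceil\frac{D+\ell}K\max\Big\{\frac{2^{24}\sigma^2}{\varepsilon^2},\frac{16Z^2}{\sigma^2}\Big\}\Big\rceil,\qquad n=KN,\qquad\eta=\sqrt{\frac{D+\ell}{n\sigma^2}}.
\end{aligned}\tag{6}$$

These choices give

$$\eta Z\le\frac14,\qquad\frac{D+\ell}{n\eta}=\eta\sigma^2\le\frac{\varepsilon}{4096}.\tag{7}$$

Write $\nabla_k=\nabla J(\theta^{(k)})$ and $F_k=F(\theta^{(k)})$, and put $m_i^*=m^*(\theta^{(k)})$ for $i\in I_k$. By Lemma A.1, $\|\nabla_k\|\le4RGH^2$ and $\|\lambda\tilde g_k\|\le1/G$. For $\|m\|\le G$, Lemmas A.1 and A.2 then give the sure bounds

$$\|\Phi_k(m)\|\le2M/G,\qquad|\langle m,y_i\rangle|\le Z,\qquad|\langle\Phi_k(m),g_i\rangle|\le2Z.\tag{8}$$

In particular, the weights in (4a) are positive.

Let $\mathcal G_k$ be the event of Lemma A.2 in round $k$, and let $\mathcal G=\bigcap_k\mathcal G_k$. The choice of $M'$ gives $\Pr(\mathcal G^c)\le\delta'/5$. Let $\mathbb E_i$ condition on everything drawn before $g_i$. For $i\in I_k$, this information determines $P_k$, $\tilde g_k$, $\mathcal G_k$, $m_i$ and $m_i^*$.

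On $\mathcal G_k$, every $\|m\|\le G$ satisfies $\|\Phi_k(m)\|_{F_k}\le3\sqrt\kappa$. If $m$ is determined before $g_i$, we therefore have on $\mathcal G_k$

$$\|\Phi_k(m)\|\le3\kappa/G,\qquad\mathbb E_i\langle m,y_i\rangle^2\le8\sigma^2,\qquad\mathbb E_i\langle\Phi_k(m),g_i\rangle^2\le18\sigma^2.\tag{9}$$

### B.2 Regret of the update rules

Define $V_i=\mathbb E_{z\sim\nu^*}\langle u_{\theta^{(k)}}(z),y_i\rangle^2$ for rule (4a), and $V_i=G^2\|y_i\|^2/d$ for rule (4b). In both cases, $V_i$ averages $\langle m,y_i\rangle^2$ over vectors $\|m\|\le G$ fixed before $g_i$. For (4b), these are $G$ times the coordinate vectors. Hence $0\le V_i\le Z^2$, and $\mathbb E_iV_i\le8\sigma^2$ on $\mathcal G_k$.

**Lemma B.1 (Regret).** *On $\mathcal G$, both rules satisfy, for every $t\le n$,*

$$\sum_{i\le t}\big(\langle m_i^*-m_i,y_i\rangle-\eta V_i\big)\le\frac D\eta.$$

*Proof.* **Rule (4a).** For $i\in I_k$, let $\phi_i(z)=\langle u_{\theta^{(k)}}(z),y_i\rangle$, and let $W_t=\mathbb E_q\prod_{i\le t}(1+\eta\phi_i)$. Then $W_i/W_{i-1}=1+\eta\langle m_i,y_i\rangle$. Therefore

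$$\eta\sum_{i\le t}\langle m_i,y_i\rangle\ge\log W_t\ge\sum_{i\le t}\mathbb E_{\nu^*}\log(1+\eta\phi_i)-D\ge\sum_{i\le t}\big(\eta\langle m_i^*,y_i\rangle-\eta^2V_i\big)-D.$$

The second inequality is the variational formula $\log\mathbb E_qe^f\ge\mathbb E_{\nu^*}f-D_{\rm KL}(\nu^*\|q)$ for bounded $f$. The third uses $\log(1+y)\ge y-y^2$ for $|y|\le1/2$.

**Rule (4b).** Let $\eta'=2\eta G^2/d$. Since the projection is nonexpansive,

$$2\eta'\langle m_i^*-m_i,y_i\rangle\le\|m_i-m_i^*\|^2-\|m_{i+1}-m_i^*\|^2+\eta'^2\|y_i\|^2.$$

Replacing $m_i^*$ by $m_{i+1}^*$ changes the second square by at most $4G\|m_{i+1}^*-m_i^*\|$. The map $m^*$ is $B$-Lipschitz, and on $\mathcal G$ the iterates travel a distance of at most $12\kappa/G$ by (9). Summing and dividing by $2\eta'$ bounds the left side of the lemma by $(G^2+48B\kappa)/(2\eta')\le D/\eta$. $\square$

### B.3 One stage

Let $\Gamma_k=J(\theta^{(k)})-J(\theta^{(0)})$ and $c_k=\langle F_k^{-1}m^*(\theta^{(k)}),\nabla_k\rangle$.

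**Lemma B.2 (Gain of a stage).** *Under Assumptions 1 and 2, with probability at least $1-\delta'$, every $k\le K$ satisfies*

$$|\hat\Gamma_k-\Gamma_k|\le\frac\varepsilon8,\qquad\Gamma_k\ge\frac4K\sum_{j<k}c_j-\frac\varepsilon4.\tag{10}$$

*Proof.* We apply Lemma A.3 four times, each with failure probability $e^{-\ell}=\delta'/5$, and intersect the four events with $\mathcal G$. In the applications indexed by $i$, we multiply the variables of round $j$ by the indicator of $\mathcal G_j$. This makes (9) available and changes nothing on $\mathcal G$.

**Bounding the linearization error.** Let

$$S_k=\sum_{j<k}\langle\theta^{(j+1)}-\theta^{(j)},\nabla_j\rangle=\frac4n\sum_{j<k}\sum_{i\in I_j}\langle\Phi_j(m_i),\nabla_j\rangle.$$

By (8), each step has length at most $8M/(KG)$. The smoothness of $J$ and the choice of $K$ give

$$|\Gamma_k-S_k|\le\frac{32LM^2}{KG^2}\le\frac\varepsilon{16}.\tag{11}$$

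**Bounding the error of the estimated gain.** Apply Lemma A.3 with $t=\eta$ to $X_i=\pm\langle\Phi_j(m_i),g_i\rangle$, once for each sign. By (7)–(9),

$$|\hat\Gamma_k-S_k|\le\frac4n\Big(18n\eta\sigma^2+\frac\ell\eta\Big)\le76\,\eta\sigma^2\le\frac\varepsilon{16}.$$

Together with (11), this proves the first part of (10).

**Bounding the loss against the optimal mixture.** Let $X_i=\langle m_i^*-m_i,y_i\rangle-\eta V_i$. Then $|X_i|\le3Z$ and $\mathbb E_iX_i^2\le3(8+8+8\eta^2Z^2)\sigma^2\le50\sigma^2$. For $i\in I_j$, we also have

$$\mathbb E_iX_i\ge\langle P_j(m_i^*-m_i),\nabla_j\rangle-8\eta\sigma^2.$$

Lemma A.3 with $t=\eta$ and Lemma B.1 therefore give

$$\frac4n\sum_{j<k}\sum_{i\in I_j}\langle P_j(m_i^*-m_i),\nabla_j\rangle\le\frac4n\Big(\frac{D+\ell}\eta+58n\eta\sigma^2\Big)=236\,\eta\sigma^2\le\frac\varepsilon{16}.$$

With $X_j'=\langle\Phi_j(m^*(\theta^{(j)})),\nabla_j\rangle$, this reads

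$$S_k\ge\frac4K\sum_{j<k}X_j'-\frac\varepsilon{16}.\tag{12}$$

**Bounding the fluctuation of the preconditioner.** Given the history before round $j$, the mean of $X'_j$ is

$$\langle\bar P_jm^*(\theta^{(j)}),\nabla_j\rangle+\lambda\|\nabla_j\|^2.$$

By (8), $|X_j'|\le2M\|\nabla_j\|/G\le2Z$. Take $t=\lambda G^2/(4M^2)=1/(16M^2RH^2)$. Then $t|X_j'|\le1$ and $t(X_j')^2\le\lambda\|\nabla_j\|^2$. In Lemma A.3, applied over rounds, the second-moment term is thus absorbed by the second term of the mean. We obtain

$$\frac4K\sum_{j<k}X_j'\ge\frac4K\sum_{j<k}\langle\bar P_jm^*(\theta^{(j)}),\nabla_j\rangle-\frac{64\,\ell M^2RH^2}K.\tag{13}$$

The subtracted term is at most $\varepsilon/16$, because $L\ge4RG^2H^2$.

**Bounding the bias of the preconditioner.** By Lemma A.2 and the choice of $M$,

$$\big|c_j-\langle\bar P_jm^*(\theta^{(j)}),\nabla_j\rangle\big|\le4\kappa RH^2e^{-M/\kappa}\le\frac\varepsilon{64}.$$

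Replacing the inner products in (13) by $c_j$ therefore costs at most $\varepsilon/16$. Combining this with (11)–(13) proves the second part of (10). $\square$

**Proposition B.3 (Halving).** *When (10) holds, the output $\theta^+$ of the stage has the following properties.*

*(i) $J(\theta^+)\ge J(\theta^{(0)})$.*

*(ii) If $x(\theta^{(0)})\ge\varepsilon$ and (1) holds whenever $J(\theta)\ge J(\theta^{(0)})-\varepsilon/4$, then $x(\theta^+)\le x(\theta^{(0)})/2$.*

*Proof.* (i) The stage leaves its starting point only if $\hat\Gamma_{\hat k}\ge\varepsilon/8$, and then $\Gamma_{\hat k}\ge0$.

(ii) Write $x_0=x(\theta^{(0)})$, and suppose that $\Gamma_k<3x_0/4$ for all $k\le K$. We show by induction that $c_k\ge x_0/4$. If this holds at all indices below $k$, then (10) gives $\Gamma_k\ge-\varepsilon/4$. So (1) holds at $\theta^{(k)}$, and $c_k\ge x_0-\Gamma_k\ge x_0/4$. Now (10) gives $\Gamma_K\ge x_0-\varepsilon/4\ge3x_0/4$, a contradiction.

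Hence some $k$ has $\Gamma_k\ge3x_0/4$. It follows that $\hat\Gamma_{\hat k}\ge3x_0/4-\varepsilon/8\ge\varepsilon/8$, so the stage returns $\theta^{(\hat k)}$. Finally, $\Gamma_{\hat k}\ge3x_0/4-\varepsilon/4\ge x_0/2$. $\square$

### B.4 Assembly

*Proof of Theorem 4.1.* Every stage has accuracy at most $2RH$, and the failure probabilities sum to at most $\delta$. We apply Lemma B.2 conditionally on the start of each stage, and work on the event that (10) holds in all stages.

**Bounding the gap.** By Proposition B.3(i), $x$ never increases from one stage to the next. We may therefore assume $x(\theta_0)\ge\bar\varepsilon$. By Assumption 3, the first stage then halves $x$. Every later starting point $\theta$ thus satisfies

$$J(\theta)-J(\theta_0)=x(\theta_0)-x(\theta)\ge x(\theta).\tag{14}$$

Let $\varepsilon_j=2^j\bar\varepsilon$. We claim that if stage $j$ starts at $\theta$ with $x(\theta)\le2\varepsilon_j$, then it ends with $x\le\varepsilon_j$. If $x(\theta)<\varepsilon_j$, this follows from (i). Otherwise, (14) gives $J(\theta)-\varepsilon_j/4\ge J(\theta_0)$, so Assumption 3 supplies the hypothesis of (ii).

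For the largest $j$, we have $x\le2RH\le2\varepsilon_j$. Induction down to $j=0$ gives $x(\hat\theta)\le\bar\varepsilon$.

**Counting the trajectories.** A stage uses at most $K(MM'+1+N)$ trajectories. By (6), this is at most

$$\frac{2^{24}(D+\ell)\sigma^2}{\varepsilon^2}+\frac{256(D+\ell)M^2H}{\kappa}+K(MM'+2).$$

The last two terms are $\tilde{\mathcal O}(D\kappa H)$ and $\tilde{\mathcal O}(\kappa^5L/(G^2\bar\varepsilon))$, and there are logarithmically many stages. In stage $j$, the first term is $\mathcal O\big(4^{-j}(D+\log(1/\delta)+j)\sigma^2/\bar\varepsilon^2\big)$, and the initial stage obeys this bound with $j=0$. Summing over $j$ gives (5). $\square$

## C PROOF OF THEOREM 4.2

Set $d=\lfloor\kappa/8\rfloor$. Then $d\ge\kappa/16$ and $d\ge1800DH\ge3600D$.

### C.1 The policy class

For $\xi\in\mathbb R^d$, let $w(\xi)=\sqrt{1+\|\xi\|^2/d}$ and $U=d\cdot w$. Let $f$ be the probability density proportional to $e^{-U}$. An action is a pair $(\beta,a)\in\{0,1\}\times\mathbb R^d$. At every state, put

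$$\pi_\theta(\beta,a\mid s)=\tfrac12f(a-\theta),\qquad\theta_0=0.$$

The score is $\nabla U(a-\theta)$. Below, $\xi$ has density $f$.

**Lemma C.1.** *This class satisfies Assumptions 1 and 2 with $G=\sqrt d$, $B=1$ and $\mu_F=1/8$. Its Fisher matrix is $\mu I$ for a constant $\mu\ge1/8$, and $\nabla^2U$ is $3/\sqrt d$-Lipschitz. Moreover, $\mathbb E\|\xi\|^2\le3d$, and*

$$\big\|\mu^{-1}\mathbb E\nabla U(\xi-y)+y\big\|\le\|y\|/5\qquad\text{whenever }\|y\|^2\le D.\tag{15}$$

*Proof.* Direct differentiation gives $\nabla U=\xi/w$ and $\nabla^2U=(I-\nabla U\nabla U^\top/d)/w$. Hence $\|\nabla U\|\le\sqrt d$ and $w^{-3}I\preceq\nabla^2U\preceq I$. The factors $I-\nabla U\nabla U^\top/d$ and $1/w$ have norm at most 1, and their Lipschitz constants are at most $2/\sqrt d$ and $1/\sqrt d$. This gives the Lipschitz constant of $\nabla^2U$.

Integration by parts gives $\mathbb E\langle\xi,\nabla U\rangle=d$, and then

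$$\mathbb E\|\xi\|^2=\mathbb E\langle w\xi,\nabla U\rangle=\mathbb E\operatorname{div}(w\xi)=d\,\mathbb Ew+1.$$

So $s=\mathbb E\|\xi\|^2/d$ satisfies $s\le\sqrt{1+s}+1$, which forces $s\le3$.

By integration by parts and rotational invariance, $F=\mathbb E\nabla^2U=\mu I$. Jensen's inequality gives $\mu\ge\mathbb Ew^{-3}\ge(1+s)^{-3/2}\ge1/8$.

Finally, $\mathbb E\nabla U(\xi)=0$. Taylor's theorem thus bounds the left side of (15) by $12\|y\|^2/\sqrt d$, and $\|y\|\le\sqrt d/60$. $\square$

### C.2 The MDPs

The family is indexed by $v\in\{\pm\sqrt{D/(2d)}\}^d$, so that $\|v\|^2=D/2$. Put

$$\tau=\lceil H\rceil,\qquad\varrho^2=\frac{16d}H,\qquad h(y)=e^{-\|y\|^2/(2\varrho^2)},\qquad\chi=\frac{256\,\bar\varepsilon}D,\qquad\zeta=\frac{(2-\gamma)\chi\varrho^2}{\gamma^{\tau+1}RH}.$$

Since $\gamma\ge1/2$, we have $\gamma^{\tau+1}\ge\gamma^{H+2}\ge1/16$. The bound on $\bar\varepsilon$ then gives

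$$\zeta\le\frac{24\chi\varrho^2}{RH}\le\frac14.\tag{16}$$

Every trajectory starts at a state $s_\circ$ and evolves as follows.

- At $s_\circ$, an action with $\beta=0$ earns $R$ and stays there. An action with $\beta=1$ earns 0 and enters a chain.
- The chain lasts $\tau$ steps and gives no reward. Its state records the number of steps taken in it and the sum of their vectors $a$.
- Let $\bar a$ be the mean of these $\tau$ vectors. The last step of the chain leads to a good state with probability $\frac12+\zeta h(\bar a-v)$, and to a bad state otherwise.
- The good and bad states are absorbing, with rewards $R$ and 0.

Let $\pi^*$ play $\beta=0$ and $a\sim f(\cdot-v)$. It earns $J^*=RH$, so it is optimal, and it never leaves $s_\circ$. Take $q=\delta_{s_\circ}\otimes\pi_{\theta_0}$. Since $\nabla^2U\preceq I$ and $\mathbb E\nabla U=0$,

$$D_{\rm KL}(\nu^*\|q)=\mathrm{KL}_0=\log2+\mathbb E[U(\xi+v)-U(\xi)]\le\log2+D/4\le D.$$

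Write $y=\theta-v$. Let $\bar\xi$ be the mean of $\tau$ independent copies of $\xi$, and let $\varphi(y)=\mathbb Eh(y+\bar\xi)$. The Bellman equation at $s_\circ$ gives

$$J(\theta)=\frac{R+\gamma^{\tau+1}RH\big(\frac12+\zeta\varphi(y)\big)}{2-\gamma}.$$

It follows that $\Delta_0=J^*-J(v)$ does not depend on $v$, and that $\Delta_0\ge RH/6$. It also follows that

$$J(v)-J(\theta)=\psi(y),\qquad\text{where }\psi(y)=\chi\varrho^2\big(\varphi(0)-\varphi(y)\big).$$

We set $\epsilon_{\rm bias}=(\Delta_0+\bar\varepsilon)^2/H^2$, so that $x(\theta)=\psi(y)-\bar\varepsilon$.

**Lemma C.2.** *The function $\psi$ is a nondecreasing function of $\|y\|$. For $\|y\|^2\le D$,*

$$\tfrac5{16}\chi\|y\|^2\le\psi(y)\le\tfrac12\chi\|y\|^2,\qquad\nabla\psi(y)=t(y)\,\chi y\quad\text{with }t(y)\in[\tfrac58,1].$$

*Proof.* The functions $h$ and $f$ are radial and log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\varphi$ is radial and log-concave, and so it is nonincreasing in $\|y\|$.

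For $\|y\|^2\le D$, the vector $X=y+\bar\xi$ satisfies $\mathbb E\|X\|^2\le D+3d/\tau\le\varrho^2/4$. For a unit vector $e$,

$$\chi^{-1}e^\top\nabla^2\psi(y)\,e=\mathbb E\big[h(X)\big(1-\langle e,X\rangle^2/\varrho^2\big)\big].$$

This is at most 1, and at least $\mathbb Eh(X)-\frac14\ge1-\frac18-\frac14=\frac58$. Since $\psi$ is radial with $\psi(0)=0$ and $\nabla\psi(0)=0$, integration along rays gives the claims. $\square$

**Lemma C.3.** *Every MDP of the family satisfies Assumption 3.*

*Proof.* Suppose $J(\theta)\ge J(\theta_0)-\bar\varepsilon$. Then $\psi(y)\le\psi(-v)+\bar\varepsilon\le65\bar\varepsilon$. On the sphere $\|y\|^2=D$ we have $\psi\ge80\bar\varepsilon$, so monotonicity gives $\|y\|^2\le D$.

Under $\nu^*$, the advantage is the constant $R-(1-\gamma)J(\theta)=(\Delta_0+\psi(y))/H$. Let $W=\langle F^{-1}\nabla J(\theta),u_\theta\rangle$. Then $H^2$ times the error in Assumption 3 equals

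$$\big(\Delta_0+\psi(y)-\mathbb E_{\nu^*}W\big)^2+\operatorname{Var}_{\nu^*}W.\tag{17}$$

We have $m^*(\theta)=\mathbb E\nabla U(\xi-y)$ and $\nabla J(\theta)=-t(y)\chi y$. By (15) and Lemma C.2,

$$\mathbb E_{\nu^*}W\ge\tfrac58\cdot\tfrac45\,\chi\|y\|^2\ge\psi(y).$$

Moreover, $|W|\le8\chi\sqrt{Dd}$. The bound on $\bar\varepsilon$ therefore gives

$$W^2\le2^{22}\bar\varepsilon^2d/D\le\bar\varepsilon RH/8\le\bar\varepsilon\Delta_0\le\Delta_0^2.$$

Thus the quantity squared in (17) lies in $[0,\Delta_0]$, and the variance is at most $\bar\varepsilon\Delta_0$. So (17) is at most $(\Delta_0+\bar\varepsilon)^2=H^2\epsilon_{\rm bias}$. $\square$

Since $G^2/\mu_F=8d\le\kappa$, this proves Theorem 4.2(a).

### C.3 The information bound

*Proof of Theorem 4.2(b).* Call the last transition of the chain a *query*. All rewards and all other transitions are independent of $v$. A trajectory contains at most one query, and each query takes at least $H$ environment steps. Let $Q$ be the largest expected number of queries over the family, which we may assume finite. It suffices to show that $Q\ge cD\kappa R^2H^3/\bar\varepsilon^2$.

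**Reducing to sign estimation.** Suppose $x(\hat\theta)\le\bar\varepsilon$, that is, $\psi(\hat\theta-v)\le2\bar\varepsilon$. On the sphere $\|y\|^2=D/32$ we have $\psi\ge2.5\,\bar\varepsilon$, so $\|\hat\theta-v\|^2\le D/32$. The signs of $\hat\theta$ and $v$ then differ in at most $d/16$ coordinates.

Stop the algorithm, with an arbitrary output, if it attempts more than $8Q$ queries. By Markov's inequality, this has probability at most $1/8$. For every $v$, the expected fraction of wrong signs of the stopped algorithm is therefore at most $\frac1{16}+\frac14+\frac18=\frac7{16}$.

**Bounding the information in one query.** Let $v^{(l)}$ be $v$ with coordinate $l$ flipped, so that $\|v-v^{(l)}\|^2=2D/d$. We have $\|\nabla h\|^2\le\varrho^{-2}$ and $\|\nabla^2h\|\le\varrho^{-2}$ everywhere. By Taylor's theorem, for every $\bar a$,

$$\sum_{l=1}^d\big(h(\bar a-v)-h(\bar a-v^{(l)})\big)^2\le\frac{4D}d\|\nabla h(\bar a-v)\|^2+\frac{2D^2}{d\varrho^4}\le\frac{5D}{d\varrho^2},$$

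where the last step uses $D\le\varrho^2/16$. Two Bernoulli laws with means $p,p'\in[\frac12,\frac34]$ have KL divergence at most $6(p-p')^2$.

Let $\mathbb P_v$ be the law of the transcript and output of the stopped algorithm. The chain rule and (16) give, for an absolute constant $C'$,

$$\sum_{l=1}^dD_{\rm KL}(\mathbb P_v\|\mathbb P_{v^{(l)}})\le8Q\cdot\frac{30\,\zeta^2D}{d\varrho^2}\le C'\,\frac{Q\,\bar\varepsilon^2}{DR^2H^3}=:\mathcal I.$$

**Applying Assouad's argument.** Draw $v$ uniformly. Pairing $v$ with $v^{(l)}$ shows that sign $l$ is wrong with probability at least $\frac12\big(1-\mathbb E_v\,D_{\rm TV}(\mathbb P_v,\mathbb P_{v^{(l)}})\big)$. Averaging over $l$ and applying the inequalities of Pinsker and Jensen yields

$$\frac7{16}\ge\frac12\Big(1-\sqrt{\frac{\mathcal I}{2d}}\Big).$$

Hence $\mathcal I\ge d/32\ge\kappa/512$, and so

$$Q\ge\frac{D\kappa R^2H^3}{512\,C'\,\bar\varepsilon^2}.\qquad\square$$
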